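\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,latexsym}

\newcommand{\domek}{\rule{0.09in}{0.09in}}
\newcommand{\eps}{{\epsilon}_{M}}
\newtheorem{theor}{Theorem}
\newtheorem{lemat}{Lemma}

\begin{document}

\title{{\Large On the cost of stable evaluation of a polynomial at many points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horner's and Goertzel's algorithms are componentwise backward stable, but they need on the order of $NK$ operations to evaluate a polynomial of degree $N$ at $K$ points. We show that the possible saving is governed by the number $B$ of comparisons involving the coefficients. We use the standard model of rounding errors without underflow or overflow, allow free precomputation on the points, and exclude division by quantities that depend on the coefficients. If $B+1\le\min(N,K)/\log^4N$ and the machine precision is below a small multiple of $1/\log^4N$, then the least cost of a stable algorithm, for the worst choice of points, has exact order $NK/(B+1)$. For $B=0$ at least $NK$ additions are necessary, as many as in Horner's rule. This last bound also holds for complex formulas with arbitrary divisions but no conjugation. The upper bound comes from a divide-and-conquer algorithm which is exact in exact arithmetic and has backward error $O(\log^4N)$ times the machine precision. With enough comparisons it takes $O((N+K)\log^4N)$ operations.
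\end{abstract}

\noindent{\small\it AMS subject classification:} {\small 65G50, 65Y20, 68Q17.}

\section{Introduction}

This paper asks how fast a polynomial
\begin{equation}\label{w}
w(z)=\sum_{n=0}^N a_nz^n,\qquad a_0,\dots,a_N\in\mathbb C,
\end{equation}
can be evaluated at given points $z_1,\dots,z_K\in\mathbb C$ if every value must be as reliable as the one produced by Horner's rule.

Following Smoktunowicz and Wr\'obel \cite{sw}, we call an algorithm componentwise backward stable if each computed value satisfies
\begin{equation}\label{stab}
\tilde w(z_k)=\sum_{n=0}^N[a_n(1+\mu_n)]\,[z_k(1+\beta)]^n,
\qquad |\mu_n|\le A_N\eps,\quad|\beta|\le Z_N\eps .
\end{equation}
Here $\eps$ is the machine precision, $A_N$ and $Z_N$ do not depend on the data, and the perturbations may change with $k$. Horner's rule has this property (Cf.~\cite{wilk}). It is proved in \cite{sw} that Goertzel's algorithm has it too, and that a divide-and-conquer scheme called PEMA gives $A_N=O(\log N)$ and $Z_N=O(1)$. These methods treat the points one at a time, at a total cost of order $NK$.

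The Fast Fourier Transform (FFT), which is the standard of accuracy in \cite{sw}, is far cheaper but is tied to roots of unity. For arbitrary points and $K=N$, the algorithm of Borodin and Moenck \cite{bm} takes $O(N\log^2N)$ operations, but it is unstable (Cf.~\cite{pan17}). The fast approximate methods of \cite{dr,moroz,pan17} control the error only relative to a norm of the coefficient vector. Imbach and Moroz \cite{im} obtained an error bound of Horner's type in nearly linear bit complexity. They build a piecewise approximation from the Newton polygon of the coefficients, a tool also used in \cite{amv}. Their method therefore branches on the coefficients, which Horner's rule and the FFT never do.

We prove that such branching cannot be avoided, and we find how much of it is needed. In our model (section 2) all work that depends only on the points is free, and the algorithm does not divide by quantities depending on the coefficients. If it makes at most $B$ comparisons, then its least possible cost, for the worst choice of points, has exact order
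\[
\frac{NK}{B+1},\qquad\mbox{provided that}\quad B+1\le\frac{\min(N,K)}{\log^4N}
\]
and $\eps\log^4N$ is small (Theorem 4). The lower bound (Theorem 1) applies even to approximate algorithms that only achieve relative error $1/2$ on nonnegative data, and even if the rounding errors are random. For $B=0$ it gives exactly $NK$ additions, and Theorem 2 extends this case to complex formulas with divisions. Horner's rule is known to be optimal at one point (Cf.~\cite{ostr,pan66}). Our results show that among stable formulas its number of additions remains optimal at any number of points. The matching algorithm (Theorem 3) makes no approximation and has $A_N=O(\log^4N)$, $Z_N=0$.

The idea that stability forbids cancellation, and so yields lower bounds, is due to Miller \cite{miller}. He proved that a strongly stable algorithm using only $+,-,\times$ needs $n^3$ multiplications for the product of $n\times n$ matrices. Related bounds for $(\max,+)$ computations are given in \cite{js}. Demmel, Dumitriu and Holtz \cite{ddh} studied the existence of accurate algorithms in a division-free model with comparisons, and, like them, we pass to dominant terms. Smale \cite{smale} introduced the number of branchings as a measure of complexity for root finding. We know of no earlier trade-off between branching and arithmetic that is forced by numerical stability.

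The results are theoretical, and no numerical tests are reported. The hard data are extremely graded, so the lower bound relies on an unbounded exponent range. The constants in the upper bound are large.

\section{Classical evaluation schemes and the model}

Logarithms are to base 2. We assume that real operations satisfy
\begin{equation}\label{fl}
fl(x\circ y)=(x\circ y)(1+\delta),\qquad|\delta|\le\eps,
\end{equation}
where $0<\eps<1$ and nothing else is known about $\delta$. Changes of sign are exact and free. Complex sums and products, formed in the usual way, have relative errors $O(\eps)$.

A {\it program} for given points $z_1,\dots,z_K$ is a finite binary tree of instructions. Its operands are the real and imaginary parts of the $a_n$, their absolute values, real constants, and earlier results. An {\it operation} is an addition, subtraction or multiplication, rounded as in (\ref{fl}). A {\it comparison} tests $x\le y$ exactly and selects a branch. Taking the absolute value or the maximum of computed numbers counts as a comparison. Each leaf names the outputs. Operations and comparisons are counted along a path, in the worst case.

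The constants, like the tables of the FFT, may depend on the points in any way. In the lower bounds they are exact and may also depend on $\eps$. In the upper bound they do not depend on $\eps$ and may be stored with relative error $\eps$.

We call a program {\it stable} if it satisfies (\ref{stab}), for all coefficients and all rounding errors, with constants for which
\begin{equation}\label{weak}
(1+A_N\eps)(1+Z_N\eps)^N\le 3/2 .
\end{equation}
For nonnegative coefficients and positive points this implies
\begin{equation}\label{half}
|\tilde w(z_k)-w(z_k)|\le w(z_k)/2,\qquad k=1,\dots,K .
\end{equation}
Let $T(N,K,B)$ be the least $T$ such that every choice of $K$ points admits a stable program with at most $T$ operations and at most $B$ comparisons.

Horner's and Goertzel's algorithms are programs with $B=0$. So is any method which, once the points are fixed, applies a fixed sequence of linear operations to the coefficients. This includes the Borodin--Moenck algorithm and multipole methods with a preset tolerance. On real data Horner's rule uses $NK$ additions and $NK$ multiplications.

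We shall also use {\it binary splitting} (Estrin's scheme, or PEMA with blocks of length two). If $p$ has $m$ coefficients and $m$ is a power of two, we write
\begin{equation}\label{split}
p(z)=p_0(z)+z^{m/2}p_1(z),\qquad\deg p_0,\ \deg p_1<m/2,
\end{equation}
and evaluate $p_0$ and $p_1$ in the same way. With stored powers of $z$ this costs $O(m)$ operations, and each coefficient meets $O(\log m)$ rounding errors.

\section{A lower bound for stable algorithms}

The proof turns one branch of a program into a graph whose longest paths give the orders of magnitude of the computed numbers. We then show that each point needs additions whose operands differ on a scale peculiar to that point.

In this section $N,K\ge1$, $T$, $B$ and $\eps$ are fixed and $t$ is a large integer. Constants in $O(\cdot)$ may depend on the fixed parameters, but not on $t$ or on the program.

\subsection{The data and a lemma on longest paths}

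Take the points
\[
z_k=2^{-x_k},\qquad x_k=t^{2k},\qquad k=1,\dots,K .
\]
Fix an integer $M$ with $1\le M\le\min(K,N+1)$. In $\{1,\dots,K\}$ choose disjoint intervals $J_1<\dots<J_M$, each with $\lfloor K/M\rfloor$ elements. In $\{0,\dots,N\}$ choose disjoint intervals $I_1>\dots>I_M$, each with $\lfloor(N+1)/M\rfloor$ elements. Put $\alpha_i=-t^{2\min J_i-1}$.

A {\it pattern} is a sequence $\nu=(n_1,\dots,n_M)\in I_1\times\dots\times I_M$. It defines a coefficient vector $a^\nu$ with $a^\nu_{n_i}=2^{\alpha_i}$ and all other entries zero. Let $w^\nu$ be the corresponding polynomial.

For $k\in J_i$ and $t>N+1$, the $i$th term of $w^\nu(z_k)$ is the largest. Indeed, its logarithm is $\alpha_i-n_ix_k\ge-(n_i+1)x_k$. The terms with $j<i$ have $n_j\ge n_i+1$, and the terms with $j>i$ have $\alpha_j\le-tx_k$. Hence
\begin{equation}\label{size}
\log w^\nu(z_k)=\alpha_i-n_ix_k+O(1),\qquad k\in J_i .
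\end{equation}

In a directed acyclic graph with real edge lengths, let $D(p,v)$ be the greatest length of a path from $p$ to $v$, or $-\infty$ if there is none.

\begin{lemat}
Consider such a graph with vertices $a_0,\dots,a_N$ that have no entering edges, and at most $T+K$ other vertices, each with at most two entering edges. Let $y_1,\dots,y_K$ be vertices, and let $\mathcal R$ be a nonempty set of patterns such that
\begin{equation}\label{trop}
\max_j\,\{\alpha_j+D(a_{n_j},y_k)\}=\alpha_i-n_ix_k+O(1)
\end{equation}
for all $\nu\in\mathcal R$, all $i$ and all $k\in J_i$. If $t$ is large enough, then at least
$M\lfloor K/M\rfloor\,(|\mathcal R|^{1/M}-1)$ vertices have two entering edges.
\end{lemat}

\noindent{\it Proof.} Let $R_i$ be the set of values of $n_i$ that occur in $\mathcal R$. Add a vertex $o$ and, for every $i$ and $n\in R_i$, an edge of length $\alpha_i$ from $o$ to $a_n$. Delete the vertices that cannot be reached from $o$, and put $\pi(v)=D(o,v)$.

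Define the {\it slack} of an edge $p\to v$ of length $\ell$ as $\pi(v)-\pi(p)-\ell\ge0$, and the slack of a path as the sum over its edges. Every vertex other than $o$ has an entering edge of slack zero. Therefore different edges of positive slack enter different vertices, and each of these vertices has two entering edges. It is enough to count such edges.

Fix $k\in J_i$ and let $n_*=\min R_i$. Taking the maximum of (\ref{trop}) over $\mathcal R$ gives
\[
\pi(y_k)=\alpha_i-n_*x_k+O(1).
\]
For $n\in R_i$, $n\ne n_*$, choose $\nu\in\mathcal R$ with $n_i=n$, and an index $j$ attaining the maximum in (\ref{trop}). Go from $o$ to $a_{n_j}$ and then along a longest path to $y_k$. This path has $O(1)$ edges and slack $(n-n_*)x_k+O(1)$. For large $t$ it thus contains an edge of slack greater than $x_k/t$. Let $e(k,n)$ be the first such edge, and let $v$ be its head.

The part of the path that begins with $e(k,n)$ has slack $(n-n_*)x_k+O(x_k/t)$. Since the path is longest from $v$ on, this number also equals
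\[
\mathrm{slack}(e(k,n))+\pi(y_k)-\pi(v)-D(v,y_k),
\]
which depends only on $k$ and on the edge. So, for large $t$, different $n$ give different edges. Moreover, the slack of $e(k,n)$ lies in $(t^{2k-1},t^{2k+1}]$, so different $k$ give different edges as well.

We have found $\lfloor K/M\rfloor\sum_i(|R_i|-1)$ edges of positive slack. Since $\prod_i|R_i|\ge|\mathcal R|$, the inequality between the arithmetic and geometric means completes the proof. \domek

\subsection{Programs with comparisons}

Let $\lambda_j=1+\delta_j$ be the rounding factor of the $j$th operation performed. The vector $\lambda$ lies in the cube $\Omega=[1-\eps,1+\eps]^T$, whose volume we normalize to 1.

For a polynomial $f(\lambda)$, let $h(f)$ be the logarithm of the largest modulus of a coefficient, with $h(0)=-\infty$. We need three facts about polynomials whose degrees are bounded in terms of $T$.
\begin{enumerate}
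\item[(a)] If $f$ and $g$ have no common monomial, then $h(f\pm g)=\max\{h(f),h(g)\}$.
\item[(b)] $h(fg)=h(f)+h(g)+O(1)$.
\item[(c)] If $E\subset\Omega$ has volume at least $2^{-B-1}$, then $\log\sup_E|f|=h(f)+O(1)$.
\end{enumerate}
Fact (a) is clear. Fact (b) holds because the polynomials with $h=0$ form a compact set and their products are nonzero. In (c) the upper estimate is clear. If the lower estimate failed, compactness would give a nonzero $f$ such that $\{|f|\le\eta\}$ has volume at least $2^{-B-1}$ for every $\eta>0$. This is impossible, since the zero set of $f$ has volume zero.

\begin{theor}
Suppose that for all $z_1,\dots,z_K\in(0,1)$ there is a program with at most $B$ comparisons and at most $T$ operations, of which at most $S$ are additions or subtractions, with the following property. For every $a\in[0,1]^{N+1}$, the inequalities {\rm(\ref{half})} hold on a subset of $\Omega$ of volume at least $1/2$. Then, for every integer $1\le M\le\min(K,N+1)$,
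\begin{equation}\label{lower}
S\ge M\Big\lfloor\frac KM\Big\rfloor
\Big(2^{-B/M}\Big\lfloor\frac{N+1}M\Big\rfloor-1\Big).
\end{equation}
In particular, $S\ge NK$ if $B=0$, and $S\ge NK/(8B)$ if $1\le B\le\min(K,N/6)$.
\end{theor}

\noindent{\it Proof.} Take the program for the points of section 3.1. We set the imaginary parts of the coefficients to zero, identify $|a_n|$ with $a_n$, and keep only the real parts of the outputs.

\smallskip
{\it Choice of a leaf.} There are at most $2^B$ leaves. For each pattern $\nu$ and each positive integer $r$, some leaf is reached on the input $a^\nu/r$, with (\ref{half}) satisfied, for a set of $\lambda$ of volume at least $2^{-B-1}$. (These sets are semialgebraic, hence measurable.) Assign to $\nu$ a leaf that has this property for infinitely many $r$. Some leaf is assigned to a set $\mathcal R$ of patterns with
\begin{equation}\label{many}
|\mathcal R|\ge2^{-B}\lfloor(N+1)/M\rfloor^M .
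\end{equation}
Fix this leaf. Every quantity $v$ on the path to it is a polynomial $v(a,\lambda)$. Let $v'$ be its part of degree one in $a$, and let $y_1,\dots,y_K$ be the outputs.

For $\nu\in\mathcal R$, let $E_\nu$ consist of those $\lambda$ that lead to our leaf, with (\ref{half}) satisfied, for infinitely many $r$. It is the upper limit of sets of which infinitely many have volume at least $2^{-B-1}$, so its volume is also at least $2^{-B-1}$. Letting $r\to\infty$, we find that on $E_\nu$
\[
y_k(0,\lambda)=0,\qquad
\tfrac12w^\nu(z_k)\le y_k'(a^\nu,\lambda)\le\tfrac32w^\nu(z_k).
\]
Thus $y_k(0,\lambda)$ vanishes identically. By (c) and (\ref{size}),
\begin{equation}\label{out}
h(y'_k(a^\nu,\cdot))=\alpha_i-n_ix_k+O(1),\qquad k\in J_i .
\end{equation}

{\it The graph.} Call a quantity $v$ {\it null} if $v(0,\lambda)\equiv0$. The vertices are the null quantities with $v'\not\equiv0$. They include the $a_n$ and the $y_k$. Let a vertex $v$ be the result of the $j$th operation.

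Suppose that $v=\pm\lambda_jpq$. Then exactly one factor, say $p$, is null, and $v'=\pm\lambda_j\,q(0,\lambda)\,p'$. We draw one edge $p\to v$, of length $h(q(0,\cdot))$.

Suppose that $v=\lambda_j(\pm p\pm q)$. There are three cases.
\begin{itemize}
\item The operands are the same quantity. Then $v=\pm2\lambda_jp$.
\item They are different, and at least one is the result of an operation. Let $p$ be the later result. Its rounding factor occurs in every monomial of $p$ and in no monomial of $q$, so nothing cancels, whatever value is given to $a$.
\item They are different, and neither is a result. Then one is a coefficient, and the other is a coefficient or the constant $0$. At $a^\nu$, two different nonzero coefficients differ by a factor of at least 2.
\end{itemize}
In each case both operands are null, and at $a=a^\nu$ we have $h(v')=\max\{h(p'),h(q')\}+O(1)$. We draw an edge of length 0 to $v$ from each operand that is a vertex.

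Induction along the path, with (b) for the products, now gives
\begin{equation}\label{height}
h(v'(a^\nu,\cdot))=\max_j\,\{\alpha_j+D(a_{n_j},v)\}+O(1)
\end{equation}
for every vertex $v$. Together with (\ref{out}) this is (\ref{trop}). Only additions and subtractions have two entering edges, so Lemma 1 and (\ref{many}) yield (\ref{lower}).

For $B=0$ take $M=1$. Otherwise take $M=B$, and use $M\lfloor K/M\rfloor\ge K/2$ and $\lfloor y\rfloor/2-1\ge y/4$ for $y\ge6$. \domek

\subsection{Formulas with divisions}

By a {\it complex formula} we mean a fixed sequence of complex operations $+,-,\times,/$ on the coefficients, complex constants and earlier results. Each result is multiplied by its rounding factor and may be used many times. There are no comparisons, and no access to conjugates, moduli, or real and imaginary parts. No divisor may vanish identically.

\begin{theor}
Suppose that for all $z_1,\dots,z_K\in(0,1)$ there is a complex formula with at most $T$ operations, of which at most $S$ are additions or subtractions, such that
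\begin{equation}\label{cplx}
|\tilde w(z_k)-w(z_k)|\le\frac12\sum_{n=0}^N|a_n|z_k^n,\qquad k=1,\dots,K,
\end{equation}
for all $a\in\mathbb C^{N+1}$ and $\lambda\in\Omega$ that cause no division by zero. Then $S\ge NK$.
\end{theor}

\noindent{\it Proof.} Use the data of section 3.1 with $M=1$. The outputs $y_k(a,\lambda)$ are rational functions. For almost every $\lambda$, (\ref{cplx}) bounds $|y_k(\cdot,\lambda)|$ by a multiple of $\|a\|$ on a dense subset of $\mathbb C^{N+1}$. Such a function has no poles, so it is a polynomial, and then a linear form. Hence $y_k$ is a linear form in $a$ with coefficients rational in $\lambda$. By continuity, for almost every $\lambda$ it satisfies (\ref{cplx}) at all $a$.

We construct a list of irreducible polynomials in $\mathbb C[a,\lambda]$, called {\it atoms}, such that every nonzero quantity is a constant times a product of integer powers of atoms. The list begins with the variables $a_n$ and $\lambda_j$. Multiplications and divisions need no new atom.

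Consider $v=\lambda_j(p+q)$, with signs absorbed in the operands. If an operand is zero or $p/q$ is constant, again no new atom is needed. Otherwise write $p/q=P/Q$, where $P$ and $Q$ are coprime and are constants times products of atoms. Then $v=\lambda_jq\,(P+Q)/Q$. If neither operand is a result, $P+Q$ has degree one. In the remaining case, let $p$ be the later result and $\lambda_i$ its rounding factor. Then $P=\lambda_iP_0$, where $P_0$ and $Q$ are coprime and do not contain $\lambda_i$. In both cases $P+Q$ is irreducible, and $P$ and $Q$ have no common monomial. We append $P+Q$ to the list, unless a constant multiple of it is already there. At most $S$ atoms are appended, and their degrees are bounded in terms of $T$.

Call an atom {\it linear} if it is homogeneous of degree one in $a$. If an appended atom $P+Q$ is linear, then $P$ and $Q$ are homogeneous of degree one too, because nothing cancels. So it equals $f_1L_1+f_2L_2$, with earlier linear atoms $L_1,L_2$ and polynomials $f_1,f_2$ in $\lambda$. Take the linear atoms as vertices, and draw edges to this atom from $L_1$ and $L_2$, of lengths $h(f_1)$ and $h(f_2)$. Since $a^\nu$ has only one nonzero entry, (a) and (b) give (\ref{height}) for all linear atoms.

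By unique factorization $y_k=Lf/g$, with a linear atom $L$ and polynomials $f,g$ in $\lambda$ of bounded degree. Add a vertex $y_k$ and one edge $L\to y_k$, of length $h(f)-h(g)$. By (\ref{cplx}),
\[
\tfrac12w^\nu(z_k)|g|\le|L(a^\nu,\cdot)f|\le\tfrac32w^\nu(z_k)|g|\qquad\mbox{on }\Omega .
\]
Now (b), (c) and (\ref{size}) give (\ref{trop}) for all $N+1$ patterns. By Lemma 1, at least $NK$ atoms were appended. \domek

\section{A new multipoint evaluation algorithm (MEA)}

From now on $N\ge3$, and all constants in $O(\cdot)$ are absolute. For $p(z)=\sum c_nz^n$ and $r\ge0$ we write
\[
|p|(r)=\sum|c_n|r^n,\qquad
|p|_*(r)=\sum(|\mathrm{Re}\,c_n|+|\mathrm{Im}\,c_n|)\,r^n .
\]
The building block is a fast method with a normwise error bound. It is constructed in the appendix.

\begin{lemat}
Let $m$ be a power of two, and let $\kappa$ points of the closed unit disc be given. There is a program with $O((m+\kappa)\log^32m)$ operations and no comparisons that evaluates any polynomial $p$ of degree less than $m$ at these points. It is exact in exact arithmetic. If $\eps\log^22m\le1$, each computed value has absolute error $O(\eps\log^32m)\,|p|(1)$.
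\end{lemat}

We use Lemma 2 in two ways. {\it Inner evaluation with radius $r$} applies it to $p(r\zeta)$ at the points $\zeta=z/r$. Its error is
\begin{equation}\label{inner}
O(\eps\log^32m)\,|p|(r)\qquad\mbox{for }|z|\le r .
\end{equation}
{\it Outer evaluation with radius $r$} applies it to $\zeta^{m-1}p(r/\zeta)$ at the points $\zeta=r/z$, and multiplies the results by $(z/r)^{m-1}$. Its error is
\begin{equation}\label{outer}
O(\eps\log^32m)\,(|z|/r)^{m-1}|p|(r)\qquad\mbox{for }|z|\ge r .
\end{equation}

The comparisons serve to find a radius at which the two halves in (\ref{split}) balance. Inside that radius, the error (\ref{inner}) of the upper half is covered by the lower half. Outside it the roles are exchanged. So at most points only one half has to be split further.

Pad $w$ with zeros to $m_0$ coefficients, where $m_0$ is a power of two and $N<m_0\le2N$. Since $w(0)=a_0$, we may assume that the points are nonzero. Let $q\le\min(N,K)$ be a power of two. Order the points by increasing modulus and divide them into nonempty consecutive groups $G_1,\dots,G_q$, each with at most $2K/q$ points. Let $r_i$ be the largest modulus in $G_i$.

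\bigskip
\noindent{\large\bf Algorithm 1 (MEA)}
\medskip

The procedure $\mathrm{MEA}(p,m,i,j)$ evaluates a polynomial $p$ with $m$ coefficients on $G_i,\dots,G_j$. The initial call is $\mathrm{MEA}(w,m_0,1,q)$.
\begin{enumerate}
\item If $m=m_0/q$, use binary splitting at each point and return. Otherwise write $p$ in the form (\ref{split}).
\item
\begin{flushleft}
$l:=i$, \ $l':=j$\\
while \ $l<l'$\\
\hskip.8cm $g:=\lfloor(l+l')/2\rfloor$\\
\hskip.8cm if \ $r_g^{m/2}|p_1|_*(r_g)\le|p_0|_*(r_g)$ \ then \ $l:=g+1$ \ else \ $l':=g$\\
end
\end{flushleft}
Both sides of the test are computed by binary splitting.
\item Compute $p_0$ on $G_i,\dots,G_l$ by $\mathrm{MEA}(p_0,m/2,i,l)$. If $l<j$, compute it on $G_{l+1},\dots,G_j$ by outer evaluation with radius $r_l$.
\item Compute $p_1$ on $G_l,\dots,G_j$ by $\mathrm{MEA}(p_1,m/2,l,j)$. If $l>i$, compute it on $G_i,\dots,G_{l-1}$ by inner evaluation with radius $r_{l-1}$.
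\item Return $p_0(z)+z^{m/2}p_1(z)$ at each point.
\end{enumerate}
In exact arithmetic the result is exact, whatever the outcomes of the tests. These outcomes determine all the indices, so the test in step 2 is the only comparison in the sense of section 2.

\subsection{Total cost of MEA}

The two recursive calls share only the group $G_l$. Hence the $2^d$ calls at depth $d\le\log q$ handle $q+2^d-1<2q$ groups, and at most $4K$ points, counted with repetitions.

A call with $g$ groups makes at most $1+\log g$ comparisons. By concavity of the logarithm, the total number of comparisons is at most
\begin{equation}\label{comp}
\sum_{0\le d<\log q}2^d\Big(1+\log\frac{2q}{2^d}\Big)
\le q\sum_{e\ge1}\frac{2+e}{2^e}=4q .
\end{equation}
For $q=1$ there are none.

Step 1 costs $O(Km_0/q)$ operations in all. At each of the other $\log q$ depths, the tests cost $O(N\log N)$ operations, and by Lemma 2 steps 3--5 cost $O((N+K)\log^3N)$. The total is
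\begin{equation}\label{cost}
O\big(NK/q+(N+K)\log^4N\big).
\end{equation}

\subsection{Error analysis of MEA}

\begin{theor}
There is an absolute constant $c>0$ with the following property. Let $N\ge3$, $K\ge1$, $B\ge0$ and $\eps\log^4N\le c$. For any complex points $z_1,\dots,z_K$, with the constants depending on them precomputed, MEA with a suitable $q$ makes at most $B$ comparisons and
\[
O\Big(\frac{NK}{B+1}+(N+K)\log^4N\Big)
\]
operations. It satisfies {\rm(\ref{stab})} with $A_N=O(\log^4N)$ and $Z_N=0$.
\end{theor}

\noindent{\it Proof.} Let $q$ be the largest power of two that exceeds neither $\max(1,B/4)$ nor $\min(N,K)$. Then $q\ge(B+1)/8$ or $q>\min(N,K)/2$. The counts follow from (\ref{comp}) and (\ref{cost}).

Put $L=\log N$. We show by induction that a call with $m$ coefficients has error at most $\eta_m|p|(|z|)$ at each of its points. In step 1 we can take $\eta_m=O(\eps L)$.

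The two sides of the test in step 2 are sums of nonnegative terms. For small $c$ they are computed with relative error at most $1/10$. Also $|p|\le|p|_*\le\sqrt2\,|p|$, and $\sqrt2\cdot11/9<2$.

Let $z$ lie in one of $G_i,\dots,G_{l-1}$. Then $|z|\le r=r_{l-1}$, and the test at $r$ succeeded, so $r^{m/2}|p_1|(r)\le2|p_0|(r)$. Since $\deg p_0<m/2$,
\begin{equation}\label{left}
|z|^{m/2}|p_1|(r)\le2\,(|z|/r)^{m/2}|p_0|(r)\le2\,|p_0|(|z|).
\end{equation}
Let $z$ lie in one of $G_{l+1},\dots,G_j$. Then $|z|\ge r=r_l$, and the test at $r$ failed, so $|p_0|(r)\le2r^{m/2}|p_1|(r)$. Therefore
\begin{equation}\label{right}
(|z|/r)^{m/2-1}|p_0|(r)\le2\,|z|^{m/2}|p_1|(|z|).
\end{equation}

By (\ref{inner}), (\ref{outer}), (\ref{left}) and (\ref{right}), a half computed by inner or outer evaluation contributes $O(\eps L^3)|p|(|z|)$ to the error of $p(z)$. The halves computed recursively contribute at most $\eta_{m/2}|p|(|z|)$ together. Step 5 multiplies each of the two computed terms by $1+O(\eps)$. So we may take
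\[
1+\eta_m=(1+\eta_{m/2})(1+O(\eps L^3)).
\]
There are at most $L$ such steps, which gives $\eta_{m_0}=O(\eps L^4)$.

Finally, let $e=\tilde w(z)-w(z)$. For $a_n\ne0$ put
\[
\mu_n=\frac{e}{|w|(|z|)}\cdot\frac{|a_nz^n|}{a_nz^n},
\]
and put $\mu_n=0$ otherwise. Then (\ref{stab}) holds with $|\mu_n|\le\eta_{m_0}$ and $\beta=0$. \domek

\begin{theor}
There are absolute constants $c,C>0$ such that, in the model of section {\rm2},
\[
\frac{NK}{8(B+1)}\le T(N,K,B)\le C\,\frac{NK}{B+1}
\]
whenever $N\ge3$, $0<\eps\le c/\log^4N$ and $1\le B+1\le\min(N,K)/\log^4N$.
\end{theor}

\noindent{\it Proof.} Stable programs satisfy (\ref{half}), and $\log^4N>6$, so Theorem 1 gives the lower bound. For small $c$, the program of Theorem 3 satisfies (\ref{weak}). In the stated range $(N+K)\log^4N\le2NK/(B+1)$. \domek

\medskip
\begin{center}
{\footnotesize Table 1: Orders of the costs and constants for $K=N$. The precomputation of MEA is not counted.}

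\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline Algorithm & Operations & Comparisons & $A_N$ & $Z_N$\\
\hline Horner & $N^2$ & 0 & $N$ & 0\\
\hline Goertzel & $N^2$ & 0 & $N^2$ & 0\\
\hline PEMA & $N^2$ & 0 & $\log N$ & 1\\
\hline MEA & $N^2/(B+1)+N\log^4N$ & $B$ & $\log^4N$ & 0\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Remark.} Suppose that the points lie on $s$ circles centered at the origin, and that $\eps$ is as in Theorem 3. Inner evaluation on each circle gives (\ref{stab}) with $A_N=O(\log^3N)$, using $O((sN+K)\log^3N)$ operations and no comparisons. By Theorem 1, applied to $s$ points, the term $sN$ cannot be avoided for the worst radii. Thus the need for comparisons comes from the moduli of the points. It does not arise for trigonometric sums, where $s=1$.

Theorem 2 does not cover real programs that divide by quantities such as $\sum|a_n|^2$, nor divisions combined with comparisons. We do not know the cost of stability in those models.

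\bigskip
\noindent{\large\bf Appendix. Stable evaluation in a disc}
\bigskip

\noindent We prove Lemma 2. The reduction to Cauchy sums over roots of unity is that of \cite{dr,pan17}, and the separation into near and far intervals comes from the multipole method \cite{gr}. Exact fast Cauchy summation is treated in \cite{ger}, and fast polynomial arithmetic is combined with truncated expansions in \cite{prt,moroz}. Here nothing is truncated. Instead, the amplification of the $i$th term of an expansion is offset by its geometric decay.

A {\it network} is a directed acyclic graph with complex weights on its edges, in which each vertex has at most two entering and two leaving edges. Each vertex other than an input holds the weighted sum of its predecessors. Long sums, and values needed many times, are handled by balanced binary trees. The {\it size} is the number of edges, and the {\it depth} is the largest number of edges on a path. The {\it gain} from an input to an output is the sum, over all paths between them, of the products of the moduli of the weights.

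A network gives a program with $O(\mathrm{size})$ operations. Rounding the weights and the operations changes the contribution of each path by one factor $1+O(\eps)$ per edge. So if the depth is $d=O(1/\eps)$ and all gains are at most $\gamma$, then on the inputs $c_n$ each output has error
\begin{equation}\label{neterr}
O(d\,\gamma\,\eps)\sum|c_n| .
\end{equation}
Reversing the edges gives a network for the transposed matrix, with the same size, depth and gains (Cf.~\cite{bls}).

The radix-2 FFT of length $m$ has all gains equal to 1, and its inverse has all gains equal to $1/m$. Hence multiplication by a fixed polynomial $f$, with all degrees $O(m)$, has a network of size $O(m\log2m)$, depth $O(\log2m)$ and gains at most $|f|(1)$.

In the next two lemmas $n$ is a power of two and $s_1,\dots,s_n$, $t_1,\dots,t_n$ lie in the closed unit disc.

\begin{lemat}
There is a network of size $O(n\log^22n)$ and depth $O(\log^22n)$ that evaluates $f(t)=\sum_{i<2n}f_it^i$ at $t_1,\dots,t_n$, and in which the gain from $f_i$ to each output is at most $2^{10i}$.
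\end{lemat}

\noindent{\it Proof.} Halve the list of points repeatedly to obtain a binary tree. For a node $U$ with $m$ points, put
\[
P_U(t)=\prod_{k\in U}(t-t_k),\qquad
D_U(v)=\prod_{k\in U}(1-t_kv)^{-1}\bmod v^m .
\]
Then $|P_U|(1)\le2^m$ and $|D_U|(1)\le\binom{2m-1}{m-1}\le4^m$.

A polynomial of degree less than $2m$ is reduced modulo $P_U$ in the usual way. Its upper half, reversed and multiplied by $D_U$ modulo $v^m$, gives the reversed quotient. The quotient times $P_U$ is then subtracted, and the lowest $m$ coefficients are kept. The gains from one input to all $m$ outputs add up to at most $m(1+m8^m)\le32^m$.

Let $f^{[1]}=f_0$, and for $m=2,4,\dots,2n$ let $f^{[m]}$ consist of the terms of $f$ with $m/2\le i<m$. Going down the tree, compute
\[
R_U=(R_{U^+}\bmod P_U)+f^{[m]},
\]
where $U^+$ is the parent of $U$, and $R_{U^+}=f^{[2n]}$ at the root. By induction, $\deg R_U<m$ and $R_U\equiv\sum_{m'\ge m}f^{[m']}$ modulo $P_U$. So the leaves hold the values $f(t_k)$.

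Each level has size $O(n\log2n)$ and depth $O(\log2n)$. On its way to a leaf, a coefficient of $f^{[m]}$ passes only through reductions with $m/2,m/4,\dots,1$ points. Its gain is therefore at most $32^{m-1}$, and $m-1\le2i$. \domek

\begin{lemat}
Let $\rho=2^{-23}$. There is a network of size $O(n\log^22n)$, depth $O(\log^22n)$ and gains at most $3$ that maps $b_1,\dots,b_n$ to the sums
\[
\sum_{j=1}^n\frac{b_j}{1-\rho s_jt_k},\qquad k=1,\dots,n .
\]
\end{lemat}

\noindent{\it Proof.} Put $F(v)=\sum_jb_j/(1-s_jv)$ and $Q(v)=\prod_j(1-s_jv)$. Let $H=F\bmod v^n$, so that $H$ has the coefficients $H_i=\sum_jb_js_j^i$. Let $E$ consist of the terms of $HQ$ of degree at least $n$. Since $FQ$ is a polynomial of degree less than $n$, we have $FQ=HQ-E$. The required sums are thus
\[
F(\rho t_k)=H(\rho t_k)-E(\rho t_k)/Q(\rho t_k).
\]

The transposed network of Lemma 3, for the points $s_j$, computes $H_i$ with gains at most $2^{10i}$. Multiplication by $Q$ then gives the coefficients of $E$, with gains from the $b_j$ at most $2^n\sum_{i<n}2^{10i}\le2^{11n}$. Multiply the $i$th coefficients of $H$ and $E$ by $\rho^i$, and evaluate both polynomials at the $t_k$ by Lemma 3. The numbers $1/Q(\rho t_k)$ are constants of modulus at most $2^n$. The total gain is at most
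\[
\sum_{i\ge0}(2^{20}\rho)^i+2^{12n}\sum_{i\ge n}(2^{10}\rho)^i\le2+2\cdot2^{-n}\le3 .\quad\domek
\]

\noindent{\it Proof of Lemma 2.} We treat the points in separate batches of at most $m$, so we may assume that $\kappa\le m$. Let $\omega=e^{2\pi i/m}$. We compute the values $p(\omega^j)$ by the FFT and use Lagrange's formula
\[
p(\zeta)=\sum_{j=0}^{m-1}p(\omega^j)\,\ell_j(\zeta),\qquad
\ell_j(\zeta)=\frac1m\sum_{n=0}^{m-1}\Big(\frac\zeta{\omega^j}\Big)^n
=\frac{\omega^j(\zeta^m-1)}{m(\zeta-\omega^j)} .
\]
For $|\zeta|\le1$ we have $|\ell_j(\zeta)|\le1$. If $\omega^j$ is $d\ge1$ steps from the root nearest to $\zeta$, counted the shorter way round, then $|\zeta-\omega^j|\ge\sin(\pi d/m)\ge2d/m$, so $|\ell_j(\zeta)|\le1/d$. Hence
\begin{equation}\label{leb}
\sum_j|\ell_j(\zeta)|=O(\log2m).
\end{equation}

For a dyadic interval $J\subset\{0,\dots,m-1\}$ with $n$ elements, put $c_J=\omega^{\min J}$ and $r_J=2\pi n/m$. Call $J$ {\it far} from $\zeta$ if $|\zeta-c_J|\ge r_J/\rho$. For each point $\zeta$, start with the full interval and keep halving every interval that is neither far nor a singleton. The points $c_J$ of one level are equally spaced on the circle, at arc distance $r_J$. So only $O(1)$ intervals of each level are not far, and the resulting partition has $O(\log2m)$ intervals. We add up their contributions to $p(\zeta)$.

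A singleton $\{j\}$ needs one edge, of weight $\ell_j(\zeta)$. For any other interval $J$ of the partition and $j\in J$,
\[
\ell_j(\zeta)=\frac{\zeta^m-1}{m(\zeta-c_J)}\cdot\frac{\omega^j}{1-\rho s_jt},
\qquad s_j=\frac{\omega^j-c_J}{r_J},\quad t=\frac{r_J}{\rho(\zeta-c_J)},
\]
where $|s_j|\le1$ and $|t|\le1$. We apply Lemma 4 with $b_j=\omega^jp(\omega^j)$ to the $\kappa_J$ points that use $J$. They are taken $n$ at a time, and the last batch is filled with $t=0$. The size is $O((n+\kappa_J)\log^22m)$. Since $|1-\rho s_jt|\le2$, the gain from $p(\omega^j)$ to $p(\zeta)$ is at most $6|\ell_j(\zeta)|$.

Summed over all $J$, both $n$ and $\kappa_J$ give $O(m\log2m)$. The whole network thus has size $O(m\log^32m)$ and depth $O(\log^22m)$. By (\ref{leb}) its gains are $O(\log2m)$, and (\ref{neterr}) gives the error bound. \domek

\begin{thebibliography}{99}
\small
\bibitem{amv} R. Anton, N. Mihalache, F. Vigneron, {\it Fast evaluation of real and complex polynomials}, arXiv:2211.06320.
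\bibitem{bm} A. Borodin, R. Moenck, {\it Fast modular transforms}, J. Comput. System Sci. 8 (1974), 366--386.
\bibitem{bls} A. Bostan, G. Lecerf, \'E. Schost, {\it Tellegen's principle into practice}, Proc. ISSAC 2003, 37--44.
\bibitem{ddh} J. Demmel, I. Dumitriu, O. Holtz, {\it Toward accurate polynomial evaluation in rounded arithmetic}, arXiv:math/0508350.
\bibitem{dr} A. Dutt, V. Rokhlin, {\it Fast Fourier transforms for nonequispaced data, II}, Appl. Comput. Harmon. Anal. 2 (1995), 85--100.
\bibitem{ger} A. Gerasoulis, {\it A fast algorithm for the multiplication of generalized Hilbert matrices with vectors}, Math. Comp. 50 (1988), 179--188.
\bibitem{gr} L. Greengard, V. Rokhlin, {\it A fast algorithm for particle simulations}, J. Comput. Phys. 73 (1987), 325--348.
\bibitem{im} R. Imbach, G. Moroz, {\it Fast evaluation and root finding for polynomials with floating-point coefficients}, arXiv:2302.06244.
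\bibitem{js} M. Jerrum, M. Snir, {\it Some exact complexity results for straight-line computations over semirings}, J. ACM 29 (1982), 874--897.
\bibitem{miller} W. Miller, {\it Computational complexity and numerical stability}, SIAM J. Comput. 4 (1975), 97--107.
\bibitem{moroz} G. Moroz, {\it New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems}, arXiv:2106.02505.
\bibitem{ostr} A. M. Ostrowski, {\it On two problems in abstract algebra connected with Horner's rule}, in: Studies in Mathematics and Mechanics Presented to Richard von Mises, Academic Press, 1954, 40--48.
\bibitem{pan66} V. Y. Pan, {\it Methods of computing values of polynomials}, Russian Math. Surveys 21 (1966), 105--136.
\bibitem{pan17} V. Y. Pan, {\it Fast approximate computations with Cauchy matrices and polynomials}, arXiv:1506.02285.
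\bibitem{prt} V. Y. Pan, J. H. Reif, S. R. Tate, {\it The power of combining the techniques of algebraic and numerical computing}, Proc. FOCS 1992, 703--713.
\bibitem{smale} S. Smale, {\it On the topology of algorithms, I}, J. Complexity 3 (1987), 81--89.
\bibitem{sw} A. Smoktunowicz, I. Wr\'obel, {\it On improving the accuracy of Horner's and Goertzel's algorithms}, arXiv:math/0407177.
\bibitem{wilk} J. H. Wilkinson, {\it Rounding Errors in Algebraic Processes}, Prentice-Hall, 1963.
\end{thebibliography}

\end{document}
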